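\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Identifying High-Order Markov Switching Models\\ One Observation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

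\begin{abstract}
Markov Switching Models describe time series whose dynamics change with a hidden regime, and their identifiability underpins regime-dependent causal discovery. Balsells-Rodas, Wang, Mediano and Li proved that models of any order with analytic Gaussian transitions are identifiable, through a long analysis of the variables shared by neighbouring transitions. In this work we prove the same theorem in about a page. We subtract two models, group the terms by their last regime, and find a ray along which one group outgrows all the others. The order of the model plays no part, and the only outside result needed is the identity theorem for analytic functions. In particular, identifiability of Gaussian mixtures is not assumed. The non-parametric version of the theorem and the consequence for causal graphs take a few more lines each.
\end{abstract}

\section{Introduction}

Many time series alternate between a small number of regimes, each with its own causal structure \citep{saggioro2020}. Markov Switching Models (MSMs; \citealp{hamilton1989}) represent the regime by a discrete latent state, which selects the law of the next observation given the previous $M$. A fitted model can be interpreted only if the distribution of the data determines these laws. For finite mixtures, such questions reduce to linear independence of the components \citep{yakowitz1968}. The components of an MSM are products of transition densities, and each observation occurs in up to $M+1$ factors.

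Recent work treats this overlap as the central obstacle. \citet{balsells2024a} settle $M=1$ with a lemma on products of two function families that share a variable. \citet[Theorem~3.2]{balsells2024b} prove identifiability for every $M$, which is the theorem considered here. They cut the sequence into blocks of length $M$, transfer the hypotheses of the first-order lemma to blocks, prove a block version of that lemma, and treat a final incomplete block separately. The block induction is retained by \citet{balsells2026a}, and \citet{hulsman2026} build on the overlap analysis to cover exponential families.

A shorter route fixes the past, so that the next observation follows a finite Gaussian mixture, and then quotes identifiability of such mixtures. This is classical for linear autoregressions \citep{krishnamurthy1998,ailliot2015}. The argument closest to ours is of this kind: \citet[Theorem~B.6]{balsells2026b} match the transitions of two models by a permutation that depends on the history, and then use analyticity to make the permutation constant. That result recovers the transitions, for analytic means and constant diagonal covariances. The law of the states, which in their setting may also depend on the continuous variables, is recovered in a second theorem under further assumptions.

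In this work, we derive the whole theorem of \citet{balsells2024b} from one short lemma and an induction on the sequence length (Section~\ref{sec:msm}). We also fix the past, but we do so in the \emph{difference} of the two joint densities. There is then no permutation to track, and the initial laws, transitions, path probabilities and numbers of states are obtained together. The proof uses no blocks, no overlap lemma, no null sets and no theorem on mixtures. Two further classical ideas enter it. Isolating a Gaussian by its dominant behaviour at infinity goes back to \citet{teicher1963}, with the reduction to a line due to \citet{yakowitz1968}. Removing the factors of a product one at a time is familiar from mixtures of product measures \citep{teicher1967}. Our contribution is to combine these ideas so that a single choice of a point supplies both the history and the line, and nothing else is required.

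\section{Background}\label{sec:background}

\paragraph{Markov Switching Models}
Fix integers $d,M\geq 1$ and $T>M$. We observe $\x_1,\dots,\x_T\in\R^d$, and write $\h_t=(\x_{t-1},\dots,\x_{t-M})\in\R^{dM}$ for the history at time $t>M$. An MSM of order $M$ has an initial state $s_M\in\{1,\dots,K_0\}$, later states $s_t\in\{1,\dots,K\}$, and density
\begin{equation}\label{eq:msm}
p(\x_{1:T})=\sum_{s_{M:T}}p(s_{M:T})\,p(\x_{1:M}\mid s_M)\prod_{t=M+1}^{T}p(\x_t\mid\h_t,s_t).
\end{equation}
The law $p(s_{M:T})$ of the states need not be Markov or stationary.

\paragraph{Analytic Functions}
Throughout, analytic means real-analytic, and $f\not\equiv0$ means that $f$ is non-zero at some point. Sums, products and compositions of analytic functions are analytic. If $\bm\Sigma$ is an analytic function with positive definite matrix values, then $\bm\Sigma^{-1}$ and $(\det\bm\Sigma)^{-1/2}$ are analytic. A conditional Gaussian density with analytic moments is therefore analytic in all its variables jointly.

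The identity theorem says that an analytic function on $\R^N$ which vanishes on a non-empty open set vanishes everywhere \citep{krantz2002}. Thus an analytic $f\not\equiv0$ is non-zero on a dense open set. Finitely many dense open sets always intersect, which gives the following.

\begin{fact}\label{fact:point}
If $f_1,\dots,f_n\not\equiv0$ are analytic on $\R^N$, there is a point at which none of them vanishes.
\end{fact}

\section{Identifiability Analysis}

We first state the theorem and outline its proof. We then turn to non-parametric transitions and to causal graphs, neither of which is needed for the theorem.

\subsection{High-Order MSMs}\label{sec:msm}

The setting is that of \citet{balsells2024b}, except that we label each mixture component by its sequence of indices. Take a family of initial densities $\{p_a(\x_{1:M})\mid a\in\A\}$ and a family of transition densities $\{p_b(\x_t\mid\h_t)\mid b\in\B\}$. For $t\geq M$, a \emph{path} is an element $w=(a,b_{M+1},\dots,b_t)$ of $\W_t:=\A\times\B^{t-M}$, and its joint density is
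\begin{equation}\label{eq:path}
P_w(\x_{1:t}):=p_a(\x_{1:M})\prod_{\tau=M+1}^{t}p_{b_\tau}(\x_\tau\mid\h_\tau).
\end{equation}
A model selects a set $\A_0\subseteq\A$ of size $K_0$, a set $\B_0\subseteq\B$ of size $K$, and probabilities $c_w$ for the $K_0K^{T-M}$ paths over these sets. Eq.~\eqref{eq:msm} then becomes the finite mixture
\begin{equation}\label{eq:mixture}
p=\sum_{w\in\A_0\times\B_0^{T-M}}c_wP_w .
\end{equation}
Only states that can occur are counted: each element of $\A_0$ and $\B_0$ appears in some path with $c_w>0$. This convention is implicit in any claim that $K_0$ and $K$ are identifiable, since a state that is never visited can be added to any model. Individual paths may have probability zero.

\begin{definition}[\citealp{balsells2024b}]\label{def:ident}
The family of models \eqref{eq:mixture} is \emph{identifiable up to permutations} if the following holds whenever two of its models satisfy $p=\tilde p$ on $\R^{dT}$. We have $K_0=\tilde K_0$ and $K=\tilde K$, and each path $w=(a,b_{M+1:T})$ of the first model can be matched with a path $\tilde w=(\tilde a,\tilde b_{M+1:T})$ of the second so that:
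\begin{enumerate}[itemsep=0pt]
\item $c_w=\tilde c_{\tilde w}$;
\item $b_{t}=b_{t'}$ implies $\tilde b_{t}=\tilde b_{t'}$, for $M<t,t'\leq T$;
\item $p_a=p_{\tilde a}$ on $\R^{dM}$;
\item $p_{b_t}=p_{\tilde b_t}$ on $\R^{d(M+1)}$, for $M<t\leq T$.
\end{enumerate}
\end{definition}

The parametric families of interest are Gaussian, with positive definite covariances:
\begin{equation}\label{eq:gaussian}
p_a(\x_{1:M})=\N\big(\x_{1:M}\mid\bm\mu(a),\bm\Sigma_1(a)\big),\qquad
p_b(\x_t\mid\h_t)=\N\big(\x_t\mid\bm m(\h_t,b),\bm\Sigma(\h_t,b)\big).
\end{equation}

\begin{theorem}[\citealp{balsells2024b}, Theorem~3.2]\label{thm:main}
Suppose that the Gaussian families in Eq.~\eqref{eq:gaussian} satisfy:
\begin{enumerate}[itemsep=0pt]
\item[(i)] Unique indexing: different $a\in\A$ give different pairs $(\bm\mu(a),\bm\Sigma_1(a))$, and for $b\neq b'$ the pairs $(\bm m(\h,b),\bm\Sigma(\h,b))$ and $(\bm m(\h,b'),\bm\Sigma(\h,b'))$ differ for at least one $\h\in\R^{dM}$;
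\item[(ii)] Analytic moments: $\bm m(\cdot,b)$ and $\bm\Sigma(\cdot,b)$ are analytic on $\R^{dM}$ for each $b\in\B$.
\end{enumerate}
Then, for all $T>M\geq1$, the family \eqref{eq:mixture} is identifiable up to permutations.
\end{theorem}

\noindent\emph{Proof sketch:} The complete argument is in Appendix~\ref{app:main}, and has three steps.
\begin{enumerate}[itemsep=0pt]
\item A sum $\sum_kF_k(\z)g_k(\y\mid\z)$ of distinct analytic Gaussian kernels, with analytic coefficients $F_k\not\equiv0$, cannot vanish identically. Indeed, Fact~\ref{fact:point} provides a point $(\z,\y)$ such that one term dominates along $(\z,\lambda\y)$ as $\lambda\to\infty$.
\item A linear combination of path densities takes this form when grouped by the last index. The coefficients are combinations of shorter path densities, so induction gives linear independence.
\item Applied to $p-\tilde p$, this shows that the two models give every path the same weight.
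\end{enumerate}

The overlap between factors never enters, because the \emph{last} observation occurs in only one of them. For example, with $M=3$ and $T=6$,
\begin{equation*}
P_w(\x_{1:6})=\underbrace{p_a(\x_{1:3})\,p_{b_4}(\x_4\mid\x_3,\x_2,\x_1)\,p_{b_5}(\x_5\mid\x_4,\x_3,\x_2)}_{\text{a function of }\z=\x_{1:5}}\;p_{b_6}(\x_6\mid\x_5,\x_4,\x_3).
\end{equation*}
Step~1 lets both the coefficient and the kernel depend on all of $\z$, so it does not matter which coordinates they share.

\paragraph{Non-parametric identifiability.}
The original proof passes through a non-parametric statement \citep[Theorem~B.9]{balsells2024b}. The same induction recovers it, with Fubini's theorem in place of Step~1. Call a finite family of measurable real functions \emph{strongly independent} if each non-trivial linear combination of them is non-zero almost everywhere. Equivalently, the family is linearly independent on every set of positive Lebesgue measure.

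\begin{proposition}\label{prop:nonparam}
Let the initial and transition densities be jointly measurable in their variables. Suppose that for all finite $\A'\subseteq\A$ and $\B'\subseteq\B$:
\begin{enumerate}[itemsep=0pt]
\item[(n1)] the family $(p_a)_{a\in\A'}$ is strongly independent;
\item[(n2)] for almost every $\h\in\R^{dM}$, the family $(p_b(\cdot\mid\h))_{b\in\B'}$ is strongly independent.
\end{enumerate}
Then $(P_w)_{w\in S}$ is strongly independent for each finite $S\subseteq\W_T$, and the family \eqref{eq:mixture} is identifiable up to permutations.
\end{proposition}

Neither positivity nor continuity of the densities is required. Appendix~\ref{app:nonparam} gives the proof, and checks that the original hypotheses imply (n1) and (n2).

\subsection{Regime-dependent Causal Discovery}\label{sec:causal}

Suppose that each $\bm\Sigma(\cdot,b)$ is constant and diagonal. Regime $b$ is then an additive noise model without instantaneous effects, $x^{(j)}_t=m^{(j)}(\h_t,b)+\varepsilon^{(j)}_t$. We take its causal graph to be minimal, meaning that $x^{(i)}_{t-\tau}$ is a parent of $x^{(j)}_t$ exactly when $m^{(j)}(\cdot,b)$ depends on that coordinate. Write $\mathbf G_k$ for the graph of the $k$-th regime of a model. We obtain the causal conclusion of \citet[Corollary~3.4]{balsells2024b}.

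\begin{corollary}\label{cor:graphs}
In this setting, assume (i) and (ii). If two models satisfy $p=\tilde p$, then $K=\tilde K$, and some permutation $\sigma$ of $\{1,\dots,K\}$ satisfies $\mathbf G_k=\tilde{\mathbf G}_{\sigma(k)}$ for all $k$.
\end{corollary}

The proof is in Appendix~\ref{app:graphs}.

\section{Conclusions}

Identifiability of high-order MSMs with analytic Gaussian transitions follows from comparing quadratic polynomials at infinity, once for each time step. The proof uses exactly the hypotheses of the original theorem, and is the same for every order. Since it never uses the fact that the history has bounded length, it applies equally to analytic Gaussian transitions that depend on the entire past. It does use that the path probabilities are constants, so recovering a switching law with feedback from the observations requires further arguments, such as those of \citet{balsells2026b}.

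\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Linear independence of Gaussian transitions}

In the lemma, $\z$ ranges over $\R^r$ and $\y$ over $\R^{r'}$. We allow $r=0$, in which case functions of $\z$ are constants.

\begin{lemma}\label{lem:step}
Let $g_k(\y\mid\z)=\N(\y\mid\bm m_k(\z),\bm V_k(\z))$, for $k=1,\dots,n$ with $n\geq1$, be pairwise distinct as functions of $(\z,\y)$, with analytic means and analytic positive definite covariances. If $F_1,\dots,F_n\not\equiv0$ are analytic functions of $\z$, then $\sum_kF_k(\z)\,g_k(\y\mid\z)\not\equiv0$.
\end{lemma}

\begin{proof}
Write $g_k(\y\mid\z)=g_k(\bm0\mid\z)\,e^{q_k(\z,\y)}$, where
\begin{equation*}
q_k(\z,\y)=\y^\top\bm V_k(\z)^{-1}\bm m_k(\z)-\tfrac12\,\y^\top\bm V_k(\z)^{-1}\y .
\end{equation*}
The functions $q_k$ are analytic. They are pairwise distinct, because normalising $e^{q_k}$ to a density in $\y$ returns $g_k$. By Fact~\ref{fact:point}, we can fix a point $(\z,\y)$ at which no $F_k$ and no difference $q_k-q_l$ with $k\neq l$ vanishes.

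The polynomials $Q_k(\lambda):=q_k(\z,\lambda\y)$ all vanish at $\lambda=0$ and take distinct values at $\lambda=1$. Their pairwise differences are therefore non-constant, and tend to $\pm\infty$ as $\lambda\to+\infty$. Renumber so that $Q_1$ is the largest for large $\lambda$. Then $Q_k-Q_1\to-\infty$ for $k\neq1$, and
\begin{equation*}
e^{-Q_1(\lambda)}\sum_kF_k(\z)\,g_k(\lambda\y\mid\z)
=\sum_kF_k(\z)\,g_k(\bm0\mid\z)\,e^{Q_k(\lambda)-Q_1(\lambda)}
\;\longrightarrow\;F_1(\z)\,g_1(\bm0\mid\z)\neq0.\qedhere
\end{equation*}
\end{proof}

\subsection{Linear independence of the joint distribution family}\label{app:induction}

We show by induction on $t\geq M$ that $\sum_{w\in S}\gamma_wP_w\not\equiv0$ for every non-empty finite $S\subseteq\W_t$ and all non-zero real numbers $\gamma_w$. A Gaussian density determines its mean and covariance, so by (i) the functions $p_a$ are pairwise distinct, and so are the functions $p_b$.

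For $t=M$, the claim is Lemma~\ref{lem:step} with $r=0$ and $\y=\x_{1:M}$. For $t>M$, group the paths by their last index:
\begin{equation}\label{eq:group}
\sum_{w\in S}\gamma_wP_w(\x_{1:t})=\sum_{b}F_b(\x_{1:t-1})\,p_b(\x_t\mid\h_t),
\qquad F_b:=\sum_{v\,:\,(v,b)\in S}\gamma_{(v,b)}P_v ,
\end{equation}
where $b$ runs over the indices that end a path in $S$. Each $F_b$ is analytic by (ii), and $F_b\not\equiv0$ by the induction hypothesis. Since $\h_t$ consists of coordinates of $\x_{1:t-1}$, Lemma~\ref{lem:step} applies with $\z=\x_{1:t-1}$ and $\y=\x_t$. This proves the claim.

\subsection{Conclusion}\label{app:conclusion}

Let $p=\tilde p$, and extend the weights $c$ and $\tilde c$ by zero to all of $\W_T$. The finite sum $\sum_w(c_w-\tilde c_w)P_w$ vanishes identically, so $c=\tilde c$ by Appendix~\ref{app:induction}. The sets $\A_0$ and $\B_0$ consist of the indices that appear in paths of positive weight. Hence $\A_0=\tilde\A_0$ and $\B_0=\tilde\B_0$, and in particular $K_0=\tilde K_0$ and $K=\tilde K$. The two models have the same paths, and conditions 1--4 of Definition~\ref{def:ident} hold with $\tilde w=w$.\qed

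\section{Proof of Proposition \ref{prop:nonparam}}\label{app:nonparam}

\begin{proof}
With $S$ and $\gamma_w$ as in Appendix~\ref{app:induction}, we show by induction that $\sum_{w\in S}\gamma_wP_w$ is non-zero almost everywhere. For $t=M$ this is (n1). For $t>M$, use Eq.~\eqref{eq:group}. For almost every $\x_{1:t-1}$, the numbers $F_b(\x_{1:t-1})$ are non-zero by the induction hypothesis, and the functions $p_b(\cdot\mid\h_t)$ are strongly independent by (n2). For each such $\x_{1:t-1}$, the sum is non-zero for almost every $\x_t$. Fubini's theorem completes the induction, and identifiability follows as in Appendix~\ref{app:conclusion}.
\end{proof}

\paragraph{Relation to the original hypotheses.}
We use the labels of \citet[Appendix~B]{balsells2024b}. Their condition (a3) on the initial family is (n1). For $b\neq b'$, let $E_{b,b'}$ be the set of histories $\h$ at which $p_b(\cdot\mid\h)$ and $p_{b'}(\cdot\mid\h)$ are the same function. This set is closed, by continuity in $\h$ (b6). It is null, because (b4) requires linear independence whenever $\h$ is restricted to a positive-measure subset of a fixed set of full measure. Finally, (b5) says that at a fixed history, finitely many transitions can be dependent on a set of positive measure only if two of them coincide. Hence $(p_b(\cdot\mid\h))_{b\in\B'}$ is strongly independent for all $\h$ outside finitely many null sets $E_{b,b'}$, which is (n2).

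\section{Proof of Corollary \ref{cor:graphs}}\label{app:graphs}

\begin{proof}
By Appendix~\ref{app:conclusion}, the regimes of the two models are two numberings of the same set $\B_0$. Let $\sigma$ carry the first numbering to the second. Regime $k$ of the first model and regime $\sigma(k)$ of the second have the same mean function, and hence the same minimal graph.
\end{proof}

\end{document}
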